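# Recombining Controls for Multistage Stochastic Programs on Storage Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recombining scenario tree has few different subtrees, but the states visited by an optimal control may still multiply from stage to stage. This paper determines the storage networks for which this can always be avoided. Inflows, flow bounds and level bounds are random integers of bounded size, and arcs may have fixed rational gains. For every network, either all feasible instances have an optimal control whose number of states is bounded independently of the time horizon, or there are instances in which every feasible control has exponentially many states. A lossless network is of the first kind if and only if no storage is linked to more than two other storages, where the outside counts as one of them. For every fixed lossless network, deciding feasibility exactly is shown to be polynomial, PSPACE-complete, or EXPTIME-complete, and the case can be read off the graph.

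**Keywords.** Multistage Stochastic Programming, Recombining Scenario Trees, Network Flows, Integrality, Computational Complexity

**AMS subject classification.** 90C15, 90C39, 90C35, 68Q17

## Introduction

Long-term stochastic programs become manageable when many nodes of the scenario tree share a subtree, because such nodes also share a cost-to-go function. Küchler and Vigerske [10] built a Nested Benders Decomposition on this fact and applied it to a power system with pumped hydro storage. They met one remaining obstacle. Under time-coupling constraints the control does not recombine with the tree, and the number of points at which the cost-to-go functions are evaluated grows exponentially. Their remedy is to thin out these points and accept an error.

We ask for which systems the obstacle is real: *when can the optimal control be made to recombine as well?* We answer this for all storage networks, such as river systems, gas grids, or storage plants on a common bus. Throughout, inflows and bounds are integers of bounded size and may all be random.

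For lossless networks the answer is local. Call a storage *branching* if it can reach three other storages, or two other storages and the outside, through junctions alone. Without branching storages, an optimal control lives on a fixed finite grid, whatever the horizon. With one, suitable data force every feasible control to take exponentially many values, on a tree with only two subtrees per recombination time. Thus reservoirs in series recombine, while two reservoirs feeding a third do not. We extend the criterion to networks with losses.

For lossless networks, the same structure decides the complexity of the exact feasibility problem. A branching storage makes it PSPACE-complete if its part of the network has three storages, and EXPTIME-complete if that part has more. In the latter case no polynomial algorithm exists, without any complexity assumption. The negative results concern worst-case data and exact solutions.

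The closest earlier work is on integral policies in inventory theory. Chen, Dawande, and Janakiraman [2] prove integrality for single-item, assembly, and two-product models, and sufficient conditions for total unimodularity are given in [14]. Our sufficiency proof adapts ideas from this area, namely echelon stocks [3] and discrete convexity, cf. [11, 16]. Bo, Dawande, Janakiraman, and McCormick [1] show that integrality can fail in stochastic distribution systems. We locate the boundary for all networks, and show that beyond it no finer grid restores the property. As to complexity, a single storage is known to be #P-hard when the data are large binary numbers [6], and PSPACE-hardness is shown in [4] for distributions that depend on the decisions. Our hardness results use a fixed network, integers of absolute value at most 32, and fair coin tosses that the decisions do not influence.

Section 1 introduces the model. Lossless networks without and with branching storages are treated in Sections 2 and 3, and losses are added in Section 4. Section 5 contains the complexity classification, and Section 6 some open questions.

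# 1 Problem Formulation

## 1.1 Stochastic programs on storage networks

A *storage network* is a connected directed graph $G$ with a distinguished vertex $o$, the *outside*, a set $S\not\ni o$ of $r$ *storages*, and a rational *gain* $\eta_e>0$ on every arc. The other vertices are *junctions*. Parallel arcs are allowed. Paths and cycles are simple and may use arcs in either direction. The network is *lossless* if all gains equal 1.

Let $(\boldsymbol\xi_t)_{t=1,\dots,T}$ be a process with finitely many values and filtration $(\mathcal F_t)$. The decisions are flows $f_t$ and levels $x_t=(x_{s,t})_{s\in S}$, and we put $x_{v,t}:=0$ for junctions $v$. Given $x_0\ge0$, we consider

$$
\text{(N)}\qquad
\begin{aligned}
\min\ & \mathbb E\Big[\sum_{t=1}^T\langle b_t,(x_t,f_t)\rangle\Big]\\
\text{s.t. }& x_{v,t}=x_{v,t-1}+d_{v,t}+\sum_{e\text{ into }v}\eta_ef_{e,t}-\sum_{e\text{ out of }v}f_{e,t},\qquad v\ne o,\\
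&\underline f_t\le f_t\le\bar f_t,\qquad \underline x_t\le x_t\le\bar x_t,\qquad (x_t,f_t)\text{ is }\mathcal F_t\text{-measurable}.
\end{aligned}
$$

The costs $b_t$, the inflows $d_t$, and the bounds are functions of $\boldsymbol\xi_t$, with $\underline f_t\le\bar f_t$ and $0\le\underline x_t\le\bar x_t$. Inflows and flow bounds may be negative. In an *instance* of (N), the initial levels, inflows, and bounds are always integers. We speak of a *$U$-instance* if their absolute values are at most $U$. Costs and probabilities are arbitrary, and rational in statements about algorithms.

A *basin* is a connected component of $G-o$. Since $o$ has no balance equation, (N) splits into one program per basin.

## 1.2 Recombining trees and controls

We represent $\boldsymbol\xi$ by a scenario tree with a root at time 0. As in [10], there are times $0=R_0<R_1<\dots<R_{n+1}=T$, and every node at time $R_j$ has the same subtree as a *representative node* from a set $\Lambda^{R_j}$. The part of such a subtree that belongs to the times $R_j+1,\dots,R_{j+1}$ is called a *block*. An instance is encoded by listing its blocks and the representative of each of their leaves. The values of $x_t$ are the *control points* at time $t$.

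We say that $G$ has *recombining controls* if for every $U$ there is a $C$ such that every feasible $U$-instance has an optimal solution with at most $C$ control points at each time. Nodes with the same representative and the same control point can then use the same decisions. Hence the control is carried by a recombining tree with at most $C|\Lambda^{R_j}|$ nodes at time $R_j$.

We say that $G$ has *exponential growth* if there are $U$ and $L$ such that, for every $n$, some feasible $U$-instance with $|\Lambda^{R_j}|\le2$ and $R_{j+1}-R_j\le L$ for all $j$ has at least $2^{n-1}$ control points at time $R_n$ in every feasible solution. The two properties exclude each other.

## 1.3 Links and cascades

The storages and $o$ are the *terminals*. Two different terminals are *linked* if they are joined by a path whose inner vertices are junctions. A storage is *branching* if it is linked to at least three terminals. Its basin then contains at least three storages.

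**Lemma 1.** *Let a basin have $k\ge3$ storages, none of them branching. Then it is a* cascade *in the following sense. Its storages can be numbered $s_1,\dots,s_k$, and its junctions and incident arcs can be divided into* sections *$0,\dots,k$, such that the arcs of section $i$ have their ends among $s_i$, $s_{i+1}$, and the junctions of section $i$. Here $s_0=s_{k+1}=o$.*

*Proof.* The links define a connected graph of maximal degree at most two on the storages of the basin. One of them is also linked to $o$, since $G$ is connected. So this graph is a path $s_1,\dots,s_k$, and only its ends can be linked to $o$. As $k\ge3$, no three of these terminals are pairwise linked.

Consider an arc between two terminals, or a connected component of junctions together with its incident arcs. The terminals it touches are pairwise linked, so they lie in some $\{s_i,s_{i+1}\}$. We assign it to section $i$. □

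# 2 Lossless networks without branching storages

We use two standard facts on lossless flows with integer bounds, cf. [13, Ch. 11]. First, if integer net inflows are prescribed at some of the vertices, the feasible flows form an integral polytope. Second, by Hoffman's theorem, prescribed net inflows at the vertices of a basin can be realized if and only if their sum over each subset $W$ lies between the least and the greatest net flow that the bounds admit across the boundary of $W$.

**Theorem 2.** *Let $G$ be lossless and without branching storages. In any instance, let $x_0$ vary in a box with integer bounds, possibly a single point. Then the polytope of feasible $(x_0,x,f)$ has integral vertices.*

*Proof.* Every face arises by fixing some variables at one of their bounds, so it is a polytope of the same kind on the same scenario tree. It therefore suffices to show that such a polytope contains an integer point if it is nonempty. We treat each basin separately.

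*At most two storages.* After adding isolated storages with level zero, we may assume that there are two. Call a set

$$\{z\in\mathbb R^2: z_1\in I_1,\ z_2\in I_2,\ z_1+z_2\in I_3\}$$

a *hexagon* if the $I_i$ are compact intervals with integer endpoints. The nonempty hexagons are exactly the possibly degenerate polygons with integral vertices and edges parallel to $(1,0)$, $(0,1)$, or $(1,-1)$. By the first description, hexagons are closed under intersection. By the second, they are closed under $F-F':=\{z-z':z\in F,\ z'\in F'\}$, since each edge of this polygon is parallel to an edge of $F$ or $F'$.

For a node $\nu$, let $X_\nu$ be its box of levels, and let $\Delta_\nu$ be the set of level changes that feasible flows at $\nu$ can produce. By Hoffman's theorem, $\Delta_\nu$ is a hexagon. The set of levels at $\nu$ that can be continued feasibly satisfies

$$
F_\nu=X_\nu\cap\bigcap_{\mu\text{ child of }\nu}(F_\mu-\Delta_\mu),\tag{1}
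$$

so it is a hexagon as well. Choose an integer point of this set at the root. If an integer point $z\in F_\nu$ has been chosen and $\mu$ is a child of $\nu$, then $F_\mu\cap(z+\Delta_\mu)$ is a nonempty hexagon. We choose an integer point in it, and realize the level change by an integral flow.

*At least three storages.* We use Lemma 1. In a feasible solution, let $q_{i,t}$ be the net flow from $s_i$ into section $i$. The net flow from this section into $s_{i+1}$ is $q_{i,t}$ plus the inflows at its junctions. Put

$$y_{i,t}:=\sum_{\tau=1}^tq_{i,\tau}-\sum_{l=1}^ix_{s_l,0},\qquad i=0,\dots,k,\quad t=0,\dots,T.$$

Then

$$
q_{i,t}=y_{i,t}-y_{i,t-1},\qquad x_{s_i,t}=y_{i-1,t}-y_{i,t}+m_{i,t},\tag{2}
$$

where the integers $m_{i,t}$ are sums of inflows up to time $t$. Conversely, (2) turns any adapted $y$ into a pair $(q,x)$ that satisfies the storage balances.

Replace $y$ by $\lfloor y\rfloor$. Since $\lfloor\alpha\rfloor-\lfloor\beta\rfloor\in\{\lfloor\alpha-\beta\rfloor,\lceil\alpha-\beta\rceil\}$, every quantity in (2) is rounded up or down. So the level bounds still hold. At each node, the values of $q_{i,t}$ that section $i$ can carry form an interval with integer endpoints, and each integer in it is carried by an integral flow. Hence the rounded solution extends to an integer point. □

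**Corollary 3.** *Let $G$ be lossless and without branching storages, and consider a $U$-instance.*

*(i) If it is feasible, it has an integral optimal solution. This has at most $(U+1)^r$ control points at each time, so $G$ has recombining controls.*

*(ii) On $[0,U]^r$, every cost-to-go function is the lower convex envelope of its values on $\{0,\dots,U\}^r$.*

*(iii) For fixed $G$, feasibility and the optimal value can be determined in time polynomial in $U$ and the encoding length.*

*Proof.* Part (i) is immediate. For (ii), apply Theorem 2 to a subtree, with initial levels in $[0,U]^r$. Every feasible solution is a convex combination of integral ones, so the cost-to-go function is at least the envelope. Convexity gives the other inequality. For (iii), run the dynamic programming recursion over integer levels. This takes at most $(U+1)^{2r}$ minimum cost flow problems per node of a block. □

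By (ii), the upper bounding approximation of [10, Section 2.3] is exact for these networks when it interpolates at the feasible integer points.

# 3 Lossless networks with a branching storage

In this section $G$ is lossless and has a branching storage $c$. We fix $k\in\{3,4\}$ such that the basin $K$ of $c$ has at least $k$ storages. Section 3.1 turns the network into $k$ real registers. Section 3.2 shows how a scenario tree imposes logical formulas on them, and Section 3.3 derives exponential growth.

## 3.1 Registers and tests

Choose three paths that link $c$ to different terminals. Let $c$ and their inner vertices form one class, and let each other storage of $K$ form a class of its own. Add the remaining junctions of $K$, one at a time, to a class that contains a neighbour. All classes are connected.

Contract each class to its storage. Now $c$ is adjacent to three terminals, and we choose one arc to each. Extend those of the three arcs that avoid $o$ to a spanning tree on the storages of $K$. Then add one arc at $o$, namely the chosen one if there is one. In the resulting tree, rooted at $o$, the root has a single child $s_1$, and $c$ has two children $s_2,s_3$. If $k=4$, let $s_4$ be any further storage of $K$.

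The arc from $s_i$ to its parent is called *gate $i$*. Let $S_i$ be the set of $l\le k$ such that $s_l$ equals $s_i$ or descends from it. Then $1\notin S_i$ for $i\ge2$, and $S_2\cap S_3=\emptyset$. Adding spanning trees of the classes, we obtain a spanning tree $\tau$ of $K\cup\{o\}$.

We set all costs and inflows to zero, and fix at zero all flows outside $\tau$ and all levels except those of $s_1,\dots,s_k$. These $k$ levels start at 4 and have bounds $[0,8]$. The arcs of $\tau$ have bounds $[-32,32]$, except that a *closed* gate has bounds $[0,0]$. The *registers* are

$$
u_1:=-\sum_{l=1}^k(x_{s_l}-4),\qquad u_i:=\sum_{l\in S_i}(x_{s_l}-4),\quad i=2,\dots,k.
$$

They determine the levels, each $x_{s_i}-4$ being a signed sum of different registers. So every $u\in[-1,1]^k$ corresponds to admissible levels. Up to sign, the flow on an arc of $\tau$ is the change of the total level behind it. Consequently, *one stage allows exactly those changes of levels within $[0,8]^k$ that preserve $u_i$ for every closed gate $i$.*

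Let $I$ be one of the sets $\{0\}$, $\{1\}$, $[0,1]$. Let $J$ be $\emptyset$, $\{2,3\}$, or $\{i\}$ with $i\ge2$. The condition

$$
u_1+\sum_{i\in J}u_i\in I\tag{3}
$$

is called a *test*. In the corresponding *test stage*, exactly the gates in $\{1\}\cup J$ are closed, and the level bounds require $4-x_{s_1}\in I$ and $x_{s_l}=4$ for $l\notin\{1\}\cup J$. The new levels must then satisfy $x_{s_i}=4+u_i$ for $i\in J$, and $4-x_{s_1}=u_1+\sum_{i\in J}u_i$. So (3) is necessary for passing this stage, and it is sufficient if $u\in[-1,1]^k$.

## 3.2 From formulas to scenario trees

A *formula* is built by conjunction and existential quantification from

- *atoms* $x\in I$, $x+y\in I$, $x+y+z\in I$, with $I$ as above, and
- *calls* $A(x,y)$ of other formulas.

The variables in an atom or call are distinct. The *width* is the largest number of free variables of a subformula. Rewriting such formulas with few variable names is a familiar device in database theory, cf. [9].

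A *scheme* is a finite sequence of layers. The first layer is one formula without free variables, and the others consist of formulas $A(x,y)$ whose free variables are among $x,y$. Every call refers to the next layer. A formula is *true* if it holds with all quantifiers ranging over $\mathbb R$. It is *boundedly true* if it holds with all quantifiers, including those in called formulas, ranging over $[-1,1]$. For a scheme, these terms refer to its first formula.

**Proposition 4.** *Consider a scheme of width at most $k$ with $n+1$ layers and at most $p$ formulas per layer. In polynomial time one can construct a $32$-instance on $G$ with $|\Lambda^{R_j}|\le p+1$ for $j=1,\dots,n$, such that*

$$\text{the scheme is boundedly true}\ \Longrightarrow\ \text{the instance is feasible}\ \Longrightarrow\ \text{the scheme is true}.$$

*All transition probabilities are $1$ or $1/2$, and each $R_{j+1}-R_j$ is at most a constant times the length of the longest formula.*

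*Proof.* We first rewrite the formulas so that their variables are $u_1,\dots,u_k$, their atoms are tests, and all calls read $A(u_1,u_2)$. Equality of registers can be written in this form, with either range of the quantifiers:

$$
\begin{aligned}
u_i=u_l&\iff\exists u_1\,(u_1+u_i=0\wedge u_1+u_l=0),&&i,l\ge2,\\
u_1=u_2&\iff\exists u_3\,\big(u_1+u_3=0\wedge\exists u_1\,(u_1=0\wedge u_1+u_2+u_3=0)\big),\\
u_1=u_i&\iff\exists u_2\,(u_1=u_2\wedge u_2=u_i),&&i\ge3.
\end{aligned}
$$

Process each formula from the top, with its arguments in registers 1 and 2. A quantified variable that occurs in its scope gets a register not occupied by the other free variables of that scope. The bound on the width guarantees that there is one. Other quantifiers are dropped.

At an atom or call, we move the variables to the required registers. A move from $i$ to an unoccupied register $l$ is written $\exists u_l\,(u_l=u_i\wedge\cdots)$. If some register is unoccupied, a bounded number of moves produces any arrangement. Otherwise $k=3$ and the atom is $u_1+u_2+u_3\in I$, which is already a test.

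Next, the syntax tree of each rewritten formula becomes a block. At a node $\exists u_i$, only gate $i$ is open. At an atom we place its test stage. At all other nodes all gates are closed, and the two children of a conjunction have probability $1/2$. We pad the blocks of a layer to a common depth by nodes with all gates closed.

A leaf at or below a call of $A$ continues with the block of $A$. All other leaves continue with one further block, a path with all gates closed. Finally, let $\boldsymbol\xi_t$ be the name of the current node in this list of blocks.

Induction from the end of the horizon gives two statements for the node of any subformula. If its subtree can be passed feasibly from register values $u$, then the subformula is true at $u$. If $u\in[-1,1]^k$ and the subformula is boundedly true at $u$, then its subtree can be passed. Indeed, an open gate $i$ lets us choose $u_i$ and nothing else, and a branching requires both subtrees to be passed from the same $u$. Tests were treated in Section 3.1, and closed gates preserve $u$. □

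## 3.3 Exponentially many control points

A formula *expresses* a condition if it is true only where the condition holds, and is boundedly true wherever the condition holds and the variables lie in $[-1,1]$.

**Lemma 5.** *Every rational linear inequality or equation in at most $k-1$ variables is expressed by a formula of width at most $k$ without calls. It can be computed in polynomial time.*

*Proof.* The conditions $y=0$ and $y=-x$ are atoms. Further, $y=x$ is expressed by $\exists z\,(x+z=0\wedge y+z=0)$, and $y=-x/2$ by $\exists z\,(z=y\wedge x+y+z=0)$. Given formulas for factors $\lambda,\lambda'\in[-1,1]$, the formula $\exists z\,(z=\lambda x\wedge y=\lambda'z)$ expresses $y=\lambda\lambda'x$. For $\lambda\in[0,1]$, the formula

$$\exists w\,\big(w=-x/2\wedge\exists z\,(z=\lambda w\wedge y+w+z=0)\big)$$

expresses $y=\frac{1+\lambda}2x$. Thus each of the steps $\lambda\mapsto\lambda/2$, $\lambda\mapsto(1+\lambda)/2$, and $\lambda\mapsto-\lambda$ adds a bounded number of symbols. We obtain $y=\lambda x$ for every dyadic $\lambda\in[-1,1]$, with width 3 and length linear in the number of digits. A dyadic constant $y=\gamma\in[-1,1]$ is expressed by $\exists z\,(z=1\wedge y=\gamma z)$.

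Scale the given inequality so that its coefficients, including the constant, are dyadic and have absolute sum at most 1. Then $\lambda x+\mu y+\gamma\ge0$ is expressed with width 3 by

$$\exists x'\big(x'=\lambda x\wedge\exists y'\big(y'=\mu y\wedge\exists z'\,(z'=\gamma\wedge x'+y'+z'\in[0,1])\big)\big).$$

An equation is a conjunction of two inequalities. For $\lambda x+\mu y+\nu z+\gamma\ge0$, use the same formula with $z'=\nu z+\gamma$ in place of $z'=\gamma$. This has width 4. □

From now on we use such linear conditions freely in formulas.

**Theorem 6.** *A lossless network with a branching storage has exponential growth, with $U=32$.*

*Proof.* Take $k=3$. Let $A_0(x,y)$ be the atom $x\in[0,1]$, and put

$$A_l(x,y):=\exists z\,\big(2z=x\wedge A_{l-1}(z,y)\big)\wedge\exists z\,\big(2z=x+1\wedge A_{l-1}(z,y)\big).$$

Consider the scheme with first formula $\exists x\exists y\,(x=0\wedge A_{n-1}(x,y))$ and further layers $A_{n-1},\dots,A_0$. It is boundedly true, so the instance of Proposition 4 is feasible. Its blocks have bounded depth.

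In every feasible solution, the branches that belong to the equations force these equations between the registers. Hence, at the leaves that call $A_0$, the register $u_1$ takes all the values $i2^{1-n}$ with $0\le i<2^{n-1}$. These leaves lie at time $R_n$. □

**Remark 7.** *For some networks, random inflows alone suffice. Let $k-1$ reservoirs feed a further one, which drains to $o$. Let each connection consist of two arcs in series, and keep all bounds constant at $[-32,32]$ and $[0,8]$. An inflow of $64$ at the middle junction of a connection forces the flows $-32$ and $32$ on its arcs. Together with inflows of $-32$ at the adjacent storages, this acts as a closed gate. A level bound $[\alpha,\beta]$ of a test stage is enforced by two subsequent stages with closed gates and additional inflows $-\alpha$ and $\alpha+8-\beta$. So Proposition 4 and its consequences hold for these networks with constant bounds and a larger constant $U$.*

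# 4 Networks with losses

## 4.1 The general criterion

The *gain* of a path or cycle is the product of $\eta_e$ over its forward arcs and $1/\eta_e$ over its backward arcs. A cycle is *unbalanced* if its gain differs from 1. Flow around such a cycle creates or destroys the commodity, so the cycle acts like the outside. Let $G^+$ arise from $G$ by joining $o$ to every vertex that lies on an unbalanced cycle of $G-o$.

**Theorem 8.** *A storage network $G$ has recombining controls if and only if*

*(a) any two paths in $G-o$ from one storage to another have the same gain, and*

*(b) $G^+$ has no branching storage.*

*In this case there is an integer $D\ge 1$, depending only on $G$, such that every feasible instance has an optimal solution with all levels in $D^{-1}\mathbb Z$. Otherwise $G$ has exponential growth.*

*Proof.* *Suppose that (a) fails.* Let $P,P'$ be paths from storage $s$ to storage $s'$ with gains $\gamma<\gamma'$. Fix all other levels at zero. In one stage, allow flow only on $P$ and require $x_s=0$. In the next, allow flow only on $P'$ and require $x_{s'}=0$. This takes the levels $(z,0)$ to $(z\gamma/\gamma',0)$.

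A block repeats these two stages until the total factor $\theta$ is at most $1/2$. It ends with a stage without flows, in which $s$ receives the inflow 0 or 1 with equal probability. Start from $x_0=0$ and repeat this block. At time $R_j$, the level of $s$ takes the $2^j$ different values $\sum_{i=0}^{j-1}\delta_i\theta^i<2$, with $\delta_i\in\{0,1\}$. All flows and levels are bounded in terms of $G$, so $G$ has exponential growth.

*Reduction to a lossless network.* Now assume (a). Basins without storages do not affect the levels and are ignored. The *core* of a basin is the connected subgraph formed by its storages and all paths in the basin between two of them.

Let a cycle in the basin share an arc with such a path $P$. The first and last vertices of $P$ on the cycle are different. Replacing the part of $P$ between them by either half of the cycle gives two paths between the same storages. So the cycle lies in the core, and by (a) it is balanced.

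It follows that no path whose arcs and inner vertices lie in the basin but outside the core joins two core vertices. Indeed, together with a path in the core it would form a cycle as above. The arcs outside the cores therefore fall into *appendages*. An appendage is either an arc between a core vertex and $o$, or a connected component of non-core vertices of a basin with its incident arcs. It touches exactly one core vertex. Every unbalanced cycle of the basin lies in one appendage.

Call an appendage *active* if it touches $o$ or contains an unbalanced cycle. Let $G'$ be the lossless network that consists of the cores and an arc from $o$ to each core vertex with an active appendage. It is connected, and it has the same links as $G^+$.

Since the cores have no unbalanced cycles, there are positive integers $\pi_v$ with $\pi_v=\eta_e\pi_w$ for every core arc $e=(v,w)$. Multiply the level at $v$, the amounts that $v$ receives from inflows and appendages, and the flows on core arcs leaving $v$ by $\pi_v$. This makes the balance equations of the cores lossless.

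*Suppose that (b) holds.* At a given node, an appendage affects the program only through the amount $z$ it delivers to its core vertex and the least cost of doing so. This cost is convex and piecewise linear on a compact interval. Its breakpoints and endpoints are values of $z$ at vertices of the flow polytope of the appendage. By Cramer's rule they lie in $D_0^{-1}\mathbb Z$, where $D_0$ depends only on $G$. An inactive appendage can be rescaled to be lossless, so its $z$ is determined by its inflows.

We may thus replace each appendage by an inflow and, if it is active, by parallel arcs from $o$, one for each linear piece. Parallel arcs do not change the links. After rescaling by $D_0\pi_v$, all data are integers, and Theorem 2 gives an optimal solution with $D_0\pi_sx_{s,t}\in\mathbb Z$. We take $D:=D_0\prod_v\pi_v$.

*Suppose that (b) fails.* Then $G'$ has a branching storage. Take the instances of Theorem 6 on $G'$ and multiply their data by $\prod_v\pi_v$. Undoing the rescaling then gives integer data on the cores of $G$.

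These instances use only one arc at $o$, namely gate 1, and its bounds when open are implied by the level bounds. We replace it by a corresponding active appendage. When the gate is closed, all flows in the appendage are fixed at zero. When it is open, they get bounds $\pm U$. The appendage can deliver any amount $z$, of either sign, with flows proportional to $z$, by using a path to $o$ or an unbalanced cycle. All other appendages carry no flow. For $U$ large enough in terms of $G$, the feasible level processes agree with those on $G'$ up to scaling. □

## 4.2 A pumped hydro system

Consider the network underlying the example in [10, Section 4.1], without the ramping constraints. One junction, the bus, receives the wind power minus the demand. Thermal generation and surplus are arcs between the bus and $o$. Each hydro unit is a storage, joined to the bus by a turbine arc of gain 1 and a pump arc whose gain is the pump efficiency.

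With one unit, (a) and (b) hold trivially. With two, (b) holds, and (a) holds exactly if both efficiencies are 1. With three or more, every storage is branching. Hence *this network has recombining controls if and only if it has at most one hydro unit, or two lossless ones.* The negative half of this statement allows time-dependent and random bounds, which the data of [10] do not use.

**Remark 9.** *Ramping constraints lie outside our model, and time-dependent ones can destroy recombination for a single storage. Feed a storage with level $z\in[0,2]$ through one arc with bounds $[-1,1]$, whose flow has to stay constant for three stages. Require level $0$ after the second stage, and add a random inflow $d\in\{1,2\}$ in the third. The flow must be $-z/2$, and the new level is $d-z/2\in[0,2]$. After $j$ repetitions there are $2^j$ different levels.*

# 5 Complexity of the feasibility problem

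Exponential growth of the control points rules out their enumeration, but it might leave room for other exact methods. We settle this for lossless networks. The network is fixed, and the input is a $U$-instance, encoded by its blocks, together with $U$ in unary.

**Theorem 10.** *For a fixed lossless network, deciding whether an instance is feasible is*

*(i) possible in polynomial time if there is no branching storage,*

*(ii) PSPACE-complete if there is a branching storage and every basin containing one has exactly three storages,*

*(iii) EXPTIME-complete if some branching storage lies in a basin with at least four storages.*

*Hardness holds for $U=32$ and transition probabilities $1$ and $1/2$, with $|\Lambda^{R_j}|\le2$ in (ii) and $|\Lambda^{R_j}|\le4$ in (iii).*

Part (i) is contained in Corollary 3. Parts (ii) and (iii) are proved in Sections 5.1 and 5.2. We refer to [12] for the standard facts from complexity theory.

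## 5.1 Three storages

**Membership.** By Corollary 3, it suffices to treat a basin with three storages. We evaluate (1) in $\mathbb R^3$, once per node of a block, and represent each polytope by its vertex list. By Hoffman's theorem, each $\Delta_\mu$ has a bounded number of vertices, and these are easily computed. The number of set operations is linear in the input length.

The vertices of $F-\Delta_\mu$ are among the differences of vertices. By Carathéodory's theorem, each vertex of $F\cap F'$ is a vertex of the intersection of two simplices, spanned by at most four vertices of $F$ and of $F'$. In both cases we list the candidates, delete repetitions, and delete each point that lies in the convex hull of at most four others. Every step enumerates tuples of bounded length and performs a bounded number of additions, multiplications, and comparisons on each. So one operation takes space logarithmic in the length of its operands.

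By Euler's formula, a polytope in $\mathbb R^3$ with $v$ vertices is described by $O(v)$ inequalities, and conversely. Hence one operation multiplies the largest number of vertices by at most a constant. The same holds for the largest bit length, so all lists have at most exponential length. We do not store them, but recompute each symbol when it is needed. This recursion has linear depth and uses polynomial space per level.

**Hardness.** In a *subset-sum game*, a universal and an existential player alternately choose one number from each of a given sequence of pairs of natural numbers, written in binary. The existential player wins if the sum equals a given target. Deciding the winner is PSPACE-complete, see [5, Lemma 2], which builds on [15].

Let the game have $m$ moves, numbered backwards $l=m,\dots,1$. Put $\delta:=1/(m+1)$ and $N:=2^m$. Divide all numbers by an integer $M$ of polynomial length, such that the resulting pairs $a_l,a_l'$ and the negated target $x^0$ have absolute value at most $\delta/2$. The game now starts at position $x^0$, and the existential player wants to end at 0.

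Write $\oplus_l$ for the sum if move $l$ is universal, and for the maximum otherwise. Define

$$\Gamma_0(x):=-x^2,\qquad\Gamma_l(x):=\Gamma_{l-1}(x+a_l)\oplus_l\Gamma_{l-1}(x+a_l').$$

By induction, $\Gamma_m(x^0)=0$ if the existential player wins, and $\Gamma_m(x^0)\le-M^{-2}$ otherwise.

Let $N_0:=1$ and $N_l:=N_{l-1}\oplus_lN_{l-1}$, and put $W_l(x):=\Gamma_l(x)+N_lx^2$. For $a\in\{a_l,a_l'\}$ let

$$p_l^a(x):=N_{l-1}\big((x+a)^2-x^2\big),\qquad W_l^a(x):=W_{l-1}(x+a)-p_l^a(x).$$

Then $W_0=0$ and $W_l=W_l^{a_l}\oplus_lW_l^{a_l'}$. The function $p_l^a$ is affine, with slope of absolute value at most $\delta N_{l-1}$. By induction, $W_l^a$ and $W_l$ have Lipschitz constants at most $l\delta N_{l-1}$ and $l\delta N_l$, hence at most $N$.

Let $I_l:=[-1+l\delta,\,1-l\delta]$, and let $I_l'$ be this interval enlarged by $\delta/4$ at both ends. On $I_l$ we have $-N_l\le\Gamma_l\le0$. Since $W_l^a(x)=\Gamma_{l-1}(x+a)+N_{l-1}x^2$, both $|W_l^a|$ and $|p_l^a|$ are at most $N$ on $I_l'$.

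To obtain a scheme of width 3, we replace sums of functions by compositions of maps close to the identity. Let $\varepsilon:=1/(12N^3M^2)$, so that $2N\varepsilon\le\delta/4$. Define $g_0(x):=x$ and

$$
g_l^a(x):=g_{l-1}\big(x+a-\varepsilon p_l^a(x)\big)-a,\qquad
g_l:=\begin{cases}g_l^{a_l'}\circ g_l^{a_l},&l\text{ universal},\\ \max\{g_l^{a_l},g_l^{a_l'}\},&l\text{ existential}.\end{cases}
$$

All these functions are increasing on $\mathbb R$. Write $g_l(x)=x+\varepsilon h_l(x)$ and $g_l^a(x)=x+\varepsilon h_l^a(x)$. We claim that

$$
e_l:=\sup_{I_l}|h_l-W_l|\le4(2^l-1)N^2\varepsilon.\tag{4}
$$

This is clear for $l=0$. Let $x\in I_l'$. Then $x':=x+a-\varepsilon p_l^a(x)$ lies in $I_{l-1}$, and $h_l^a(x)=h_{l-1}(x')-p_l^a(x)$. Therefore

$$|h_l^a-W_l^a|\le e_{l-1}+N^2\varepsilon\le1\quad\text{and}\quad|h_l^a|\le2N\qquad\text{on }I_l'.$$

This gives (4) for an existential move. For a universal move and $x\in I_l$, the point $z:=g_l^{a_l}(x)$ satisfies $|z-x|\le2N\varepsilon$, so it lies in $I_l'$. From $h_l(x)=h_l^{a_l}(x)+h_l^{a_l'}(z)$ we get $e_l\le2(e_{l-1}+N^2\varepsilon)+2N^2\varepsilon$, which proves (4). In particular, $e_m\le1/(3M^2)$.

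Now let $A_0(x,y)$ be $y\ge x$, and abbreviate

$$A_l^a(x,y):=\exists x'\big(x'=x+a-\varepsilon p_l^a(x)\wedge\exists y'\,(y'=y+a\wedge A_{l-1}(x',y'))\big).$$

Let $A_l(x,y)$ be $\exists z\,(A_l^{a_l}(x,z)\wedge A_l^{a_l'}(z,y))$ for a universal move, and $A_l^{a_l}(x,y)\wedge A_l^{a_l'}(x,y)$ for an existential one. These formulas have width 3.

By monotonicity, $A_l(x,y)$ is true only if $y\ge g_l(x)$. Conversely, if $x,y\in I_l$ and $y\ge g_l(x)$, then $A_l(x,y)$ is boundedly true. This follows by induction with the witnesses $z\in I_l'$ and $x',y'\in I_{l-1}$ found above.

Put $y^0:=x^0+\varepsilon\big(N_m(x^0)^2-\tfrac1{2M^2}\big)$. Both $x^0$ and $y^0$ lie in $I_m$. By (4), we have $y^0\ge g_m(x^0)$ if and only if the existential player loses. So the scheme with first formula $\exists x\exists y\,(x=x^0\wedge y=y^0\wedge A_m(x,y))$ is boundedly true if that player loses, and false otherwise. Since PSPACE is closed under complement, Proposition 4 with $k=3$ completes the proof of (ii). □

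## 5.2 Four storages

The deterministic equivalent of (N) is a linear program of at most exponential size, so the problem is in EXPTIME. For hardness, we encode a computation as the iteration of a piecewise affine map, as in [8]. We then represent its iterates as differences of convex functions, whose closure under composition goes back to [7].

**A queue machine.** Fix a language in EXPTIME and a deterministic one-tape Turing machine for it. Given an input, choose $N=2^m\ge4$, with $m$ polynomial in the input length, such that the input has length at most $N/2$ and the machine halts within $N/2$ steps. We may assume that the input starts in cell 2 and that cells 1 and $N+1$ are never visited.

Write configurations as words of length $N+1$, with the state attached to the scanned symbol, and repeat the last one after halting. Concatenate them to a sequence $\sigma_1,\sigma_2,\dots$, and let $\sigma_0$ be blank. Then $\sigma_{i+N+1}$ is a fixed function of $(\sigma_{i-1},\sigma_i,\sigma_{i+1})$.

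This sequence is generated by a machine with a queue $(\sigma_{i+1},\dots,\sigma_{i+N})$ and a finite state $q$. The state consists of $\sigma_{i-1}$, $\sigma_i$, and a flag that is set once an accepting symbol has been read. One step removes the first symbol $a$ of the queue, appends a symbol $a'$, and enters a state $q'$, where $(q',a')$ depends only on $(q,a)$. The input is accepted if and only if the flag is set after $N^2$ steps.

Identify the symbols with $0,3,6,\dots,\bar a$, the blank being 0. Choose different rationals $\kappa(q)$, in $[\frac3{20},\frac15]$ if the flag is set and in $[0,\frac1{20}]$ otherwise. Fix an integer $B\ge20\bar a+1$ with $B|\kappa(q)-\kappa(\tilde q)|\ge\bar a+3$ for $q\ne\tilde q$. The *code* of a state $q$ and a queue $(w_1,\dots,w_N)$ is

$$x=\kappa(q)+\sum_{j=1}^Nw_jB^{-j}\in[0,\tfrac14].$$

It is at least $\frac3{20}$ if the flag is set, and at most $\frac1{10}$ otherwise. The initial code $x^0$ has polynomially many digits.

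Put $\beta:=B^{-N}$ and define the *centres*

$$c_{q,a}:=\kappa(q)+\big(a-\kappa(q')-a'\beta\big)/B\in[-\tfrac14,\tfrac14].$$

The code that follows $x$ is $\phi(x)=B(x-c_{q,w_1})$. Since $\kappa(q')+a'\beta\in[0,\frac14]$, the centres of different pairs are at least $\frac{11}{4B}$ apart. Hence $|B(x-c)|\ge2$ for every other centre $c$.

**Repeated squaring.** Let $\omega_l:=B^{-2^{l+1}}$, so that $\omega_{l+1}=\omega_l^2$ and $\beta=\omega_{m-1}$. On $\mathbb R$ we define

$$
\begin{aligned}
g_0^\pm(x)&:=\max_{c\text{ centre}}\big[2cx-c^2\pm(x-c)/B\big],\\
g_{l+1}^\pm(x)&:=H_l^\pm\big(g_l^+(x),g_l^-(x)\big),\qquad
H_l^\pm(v,w):=\frac{v+w}2+\omega_l\,g_l^\pm\Big(\frac{v-w}{2\omega_l}\Big).
\end{aligned}
$$

The functions $g_0^\pm$ are 1-Lipschitz. If $g_l^\pm$ are 1-Lipschitz, then $H_l^\pm$ is nondecreasing in each argument. As $H_l^\pm(v+t,w+t)=H_l^\pm(v,w)+t$, it is then 1-Lipschitz for the maximum norm, and $g_{l+1}^\pm$ are 1-Lipschitz too. So all $H_l^\pm$ are nondecreasing.

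For every code $x$,

$$
g_l^\pm(x)=x^2-\omega_l\,(z^2\mp z),\qquad\text{where }z=\phi^{2^l}(x).\tag{5}
$$

For $l=0$, the term of a centre $c$ equals the right side of (5) with $z=B(x-c)$. The value of $z^2\mp z$ is at most $\frac5{16}$ for the correct centre and at least 2 for the others, so the correct centre attains the maximum.

If (5) holds for $l$, then $v=g_l^+(x)$ and $w=g_l^-(x)$ satisfy $(v-w)/(2\omega_l)=z$ and $(v+w)/2=x^2-\omega_lz^2$. Applying (5) to the code $z$ gives (5) for $l+1$.

**The scheme.** Let $\Omega_0(x,y)$ be $y=\omega_0x$, and let $\Omega_{l+1}(x,y):=\exists z\,(\Omega_l(x,z)\wedge\Omega_l(z,y))$. Then $\Omega_l$ expresses $y=\omega_lx$. We construct formulas $A_l^\pm$ of width 4 with two properties:

$$
\begin{aligned}
&A_l^\pm(x,y)\text{ is true only if }y\ge g_l^\pm(x),\\
&A_l^\pm\big(x,g_l^\pm(x)\big)\text{ is boundedly true for every code }x.
\end{aligned}\tag{6}
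$$

Write a centre as $c=c'-\beta\gamma$, with $\gamma=a'/B\in[0,\frac1{20}]$ and $|c'|\le\frac14$. Its term in $g_0^\pm$ equals $\ell_0(x)+\beta(\ell_1(x)-\beta\gamma^2)$, where

$$\ell_0(x)=2c'x-c'^2\pm(x-c')/B,\qquad\ell_1(x)=\gamma\,(2c'-2x\pm1/B).$$

The coefficients of $\ell_0$ and $\ell_1$ do not depend on the input. Let $A_0^\pm(x,y)$ be the conjunction, over all centres, of

$$\exists v\Big(v=-\gamma^2\wedge\exists w\Big(\Omega_{m-1}(v,w)\wedge\exists v\big(v=\ell_1(x)+w\wedge\exists w\,(\Omega_{m-1}(v,w)\wedge y\ge\ell_0(x)+w)\big)\Big)\Big).$$

For a code $x$ all witnesses lie in $[-1,1]$, so (6) holds for $l=0$. Next, put

$$A_{l+1}^\pm(x,y):=\exists v\,\exists w\,\big(A_l^+(x,v)\wedge A_l^-(x,w)\wedge\Psi_l^\pm(v,w,y)\big),$$

where $\Psi_l^\pm(v,w,y)$ abbreviates

$$
\begin{aligned}
\exists p_1\Big(2p_1=v-w\wedge\exists p_2\Big(&p_2=v-p_1\wedge\exists p_3\Big(p_3=y-p_2\ \wedge\\
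&\exists z_1\big(\Omega_l(z_1,p_1)\wedge\exists z_2\,(\Omega_l(z_2,p_3)\wedge A_l^\pm(z_1,z_2))\big)\Big)\Big)\Big).
\end{aligned}
$$

No subformula has more than four free variables, and no linear condition has more than three.

If $A_{l+1}^\pm(x,y)$ is true, then $v\ge g_l^+(x)$, $w\ge g_l^-(x)$, and $y\ge H_l^\pm(v,w)$. Monotonicity gives $y\ge g_{l+1}^\pm(x)$. For a code $x$ and $y=g_{l+1}^\pm(x)$, choose $v=g_l^+(x)$ and $w=g_l^-(x)$. Then $z_1$ is the code $\phi^{2^l}(x)$ and $z_2=g_l^\pm(z_1)$. By (5), all witnesses lie in $[-1,1]$. This proves (6).

The first formula of the scheme is

$$\exists x\,\exists y\,\exists v\,\exists w\,\big(x=x^0\wedge v=\tfrac18\wedge\Omega_{2m}(v,w)\wedge A_{2m}^-(x,y)\wedge y+w\le(x^0)^2\big).$$

It is followed by the layers $\{A_l^+,A_l^-,\Omega_l\}$ for $l=2m,\dots,0$, and then by second copies of $\Omega_{m-1},\dots,\Omega_0$, one per layer.

Let $z=\phi^{N^2}(x^0)$. By (5) and (6), the scheme is boundedly true if $z^2+z\ge\frac18$, and false otherwise. The inequality holds for $z\ge\frac3{20}$ and fails for $0\le z\le\frac1{10}$, so it holds exactly if the input is accepted. Proposition 4 with $k=4$ completes the proof of (iii). □

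**Remark 11.** *By the time hierarchy theorem, case (iii) admits no polynomial algorithm. The difficulty also persists under complete recourse. If violations of the bounds are allowed and charged at unit cost, the optimal value of the instances above is zero exactly if they were feasible.*

# 6 Further Developments

For integer data of bounded size, Theorem 8 tells from the network alone whether a fixed finite set of control points can replace the thinning of [10] without error. It would be desirable to have the same classification for narrower classes of data. Remark 7 shows that random inflows alone can cause exponential growth. We do not know the precise boundary when all bounds are constant, nor whether a random net load at a single bus suffices.

Our lower bounds rely on high numerical precision and make no claim about approximate solutions. A natural next step is to determine how the number of control points needed for a given accuracy depends on the network. The complexity of exact feasibility for networks that violate condition (a) of Theorem 8 also remains open, as does a criterion that covers ramping constraints or arbitrary fixed coupling matrices.

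## References

[1] Y. Bo, M. Dawande, G. Janakiraman, and S.T. McCormick. On integral policies in deterministic and stochastic distribution systems. *Operations Research*, 65(3):703–711, 2017.

[2] W. Chen, M. Dawande, and G. Janakiraman. Integrality in stochastic inventory models. *Production and Operations Management*, 23(9):1646–1663, 2014.

[3] A.J. Clark and H. Scarf. Optimal policies for a multi-echelon inventory problem. *Management Science*, 6(4):475–490, 1960.

[4] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[5] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109, 2013.

[6] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3):674–685, 2009.

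[7] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

[8] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[9] P.G. Kolaitis and M.Y. Vardi. Conjunctive-query containment and constraint satisfaction. *Journal of Computer and System Sciences*, 61(2):302–332, 2000.

[10] C. Küchler and S. Vigerske. Decomposition of multistage stochastic programs with recombining scenario trees. *Stochastic Programming E-Print Series*, 2007.

[11] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[12] C.H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[13] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin, 2003.

[14] R. Sun, O.V. Shylo, and A.J. Schaefer. Totally unimodular multistage stochastic programs. *Operations Research Letters*, 43(1):29–33, 2015.

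[15] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

[16] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944, 2008.
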